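# Monotone Technology Adoption under Risk Aversion: A Short Proof by Reweighting the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Ulu (2017) study a decision maker who may adopt a technology, reject it, or buy another signal about its benefit. Their main theorem assumes signals with the monotone-likelihood-ratio property and a utility function with either constant absolute risk aversion, or decreasing absolute risk aversion and a lower bound on risk tolerance. It states that adoption remains optimal after a likelihood-ratio improvement in the prior. We give a short, self-contained proof under the same assumptions. We multiply the regret from not adopting at once by an exponential function of the benefit and divide the prior by the same function. The theorem then reduces to computing two derivatives and applying the elementary induction for monotone value functions. The argument also covers discounting, under a corrected form of the published risk tolerance bound for that case.

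**Keywords:** dynamic programming • Bayesian learning • likelihood-ratio order • change of measure

## 1. Introduction

A clinic that is considering an expensive diagnostic device can buy it, abandon the idea, or pay for another trial. If buying is the best choice on the present evidence, one expects it to remain the best choice on more favorable evidence. Under risk aversion this can fail. The cost of a trial hurts most when the device turns out badly, so ruling out the worst outcomes can make a trial more attractive.

Smith and Ulu (2017, hereafter SU) exhibit such a failure. Their main theorem (their Proposition 7.2) excludes it when signals have the monotone-likelihood-ratio property and absolute risk aversion is either constant, or decreasing and not too large at the worst outcome. Their proof develops a class of "sLR-increasing" functions and shows, by a total positivity calculation, that Bayesian updating preserves this class.

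In this paper, we prove the same theorem without that theory. Call the utility of immediate adoption minus the utility actually obtained the *regret*. Multiplying regret by $e^{\rho\theta}$, where $\theta$ is the benefit, and multiplying the prior by $e^{-\rho\theta}$ changes no decisions. For a suitable constant $\rho$, the weighted regret from every way of stopping is increasing in $\theta$. The least expected weighted regret therefore increases with the prior. Adoption is optimal exactly when this quantity is nonnegative, and the theorem follows.

We review related work below. Section 2 describes the model, and Section 3 proves the standard facts that we need. Section 4 proves the main theorem, and Section 5 gives a separate extension to discounting.

### 1.1. Literature Review

The adoption model descends from McCardle (1985). Ulu and Smith (2009) allow general priors and prove that policies are monotone under risk neutrality. SU is the closest earlier work and contains the only proof of the risk-averse theorem that we know. We keep three of its ideas: comparing with immediate adoption, dividing by a positive function of $\theta$, and bounding a concave utility by a tangent line.

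The monotonicity of value functions in Section 3 is known; see Lovejoy (1987) and Ulu and Smith (2009, Lemma 3.5 and Proposition 3.6). Bäuerle and Rieder (2017, Theorem 4.4) use the same kind of induction for risk-sensitive house selling. It is also well known that a positive function of the state can be moved between utility and prior without affecting choices (Rubin 1987, Schervish et al. 1990). The exponential reweighting of a distribution is the classical Esscher transform.

Our contribution is the reduction of SU's policy theorem to the known value-function result. Reweighting the prior removes the need for their Propositions 6.1 and 6.2, including the double-integral calculations and the results of Karlin (1968) used in their Appendix A.1. Choosing an exponential weight reduces the utility analysis in their Appendix A.2 to two derivatives.

## 2. The Model

A decision maker (DM) has a prior density $\pi$ for the benefit $\theta\in\Theta\subseteq\mathbb R$. Densities are taken with respect to fixed reference measures, so discrete distributions are included. Each signal costs $c\ge0$. Given $\theta$, signals are independent with density $L(x\mid\theta)>0$. The predictive and posterior densities are

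$$
f(x;\pi)=\int L(x\mid\theta)\pi(\theta)\,d\theta,
\qquad
\Pi(\theta;\pi,x)=\frac{L(x\mid\theta)\pi(\theta)}{f(x;\pi)},
$$

abbreviated $f(\pi)$ and $\Pi(\pi,x)$. With utility $u$, wealth $w$, and $k$ periods to go, the DM's value is given by $U_0(w,\pi)=u(w)$ and

$$
U_k(w,\pi)=\max\begin{cases}
\mathbb E[u(w+\tilde\theta)\mid\pi] & \text{(adopt)},\\
u(w) & \text{(reject)},\\
\mathbb E[U_{k-1}(w-c,\Pi(\pi,\tilde x))\mid f(\pi)] & \text{(wait)}.
\end{cases}\tag{1}
$$

As in SU, the utilities are assumed integrable under all priors and posteriors that arise.

Fix $k\ge1$ and $w$, and let $w_j=w-(k-j)c$ be the wealth left with $j$ periods to go. A *plan* chooses an action in each period as a function of the signals seen so far, and rejects if time runs out. Its final wealth $\tilde W$ is $w_j+\tilde\theta$ if it adopts with $j$ periods to go, and $w_j$ if it rejects then. Recursion (1) is backward induction for maximizing $\mathbb E[u(\tilde W)\mid\pi]$ over plans.

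"Increasing" and "decreasing" are meant weakly. We write $\rho_u=-u''/u'$ for absolute risk aversion and $\tau_u=1/\rho_u$ for risk tolerance, with $1/0=\infty$. A utility is *DARA* if it is strictly increasing, concave, and twice differentiable, with $\rho_u$ decreasing. It is *CARA* if, in addition, $\rho_u$ is constant.

## 3. Preliminaries

The results of this section are standard. We include their proofs so that the whole argument can be checked here.

**Definition 3.1 (Likelihood-Ratio Order).**

(i) For densities on a totally ordered set, $p_2\succeq_{LR}p_1$ means that $p_2(y)p_1(z)\ge p_2(z)p_1(y)$ whenever $y\ge z$.

(ii) The signals have the *monotone-likelihood-ratio (MLR) property* if they are totally ordered and $L(\cdot\mid\theta_2)\succeq_{LR}L(\cdot\mid\theta_1)$ whenever $\theta_2\ge\theta_1$.

(iii) A function $V$ of the prior is *LR-increasing* if $\pi_2\succeq_{LR}\pi_1$ implies $V(\pi_2)\ge V(\pi_1)$.

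**Proposition 3.1 (Expectations and Posteriors).**

(i) *If $p_2\succeq_{LR}p_1$, then $\mathbb E[v\mid p_2]\ge\mathbb E[v\mid p_1]$ for every increasing, integrable $v$.*

(ii) *Under the MLR property, $\pi_2\succeq_{LR}\pi_1$ and $x_2\ge x_1$ imply $\Pi(\pi_2,x_2)\succeq_{LR}\Pi(\pi_1,x_1)$.*

**Proof.** (i) Fix $t$, and let $P_i$ be the probability of $B=\{v>t\}$ under $p_i$. Integrating the defining inequality over $y\in B$ and $z\notin B$ gives $P_2(1-P_1)\ge(1-P_2)P_1$, that is, $P_2\ge P_1$. Since this holds for every $t$, the expectations are ordered.

(ii) For $\theta_2\ge\theta_1$, multiply the defining inequality for the priors by $L(x_2\mid\theta_2)L(x_1\mid\theta_1)\ge L(x_2\mid\theta_1)L(x_1\mid\theta_2)$, and normalize. □

Now consider a stopping problem with the same signals and plans in which the only loss is incurred on stopping. With $j$ periods to go, adopting loses $a_j(\theta)$ and rejecting loses $r_j(\theta)$. These losses are assumed integrable under the distributions that arise. The least expected loss over plans is given by $V_0(\pi)=\mathbb E[r_0\mid\pi]$ and

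$$
V_j(\pi)=\min\Big\{\mathbb E[a_j\mid\pi],\ \ \mathbb E[r_j\mid\pi],\ \ \mathbb E[V_{j-1}(\Pi(\pi,\tilde x))\mid f(\pi)]\Big\}.\tag{2}
$$

**Proposition 3.2 (Monotone Values).** *If the signals have the MLR property and every $a_j$ and $r_j$ is increasing, then every $V_j$ is LR-increasing. The same holds with max in place of min.*

**Proof.** Proposition 3.1(i) handles $V_0$ and the first two terms of (2). For the third term, assume that $V_{j-1}$ is LR-increasing. Let $\pi_2\succeq_{LR}\pi_1$ and put $h_i(x)=V_{j-1}(\Pi(\pi_i,x))$. By Proposition 3.1(ii), $h_2\ge h_1$ and $h_1$ is increasing.

By Proposition 3.1(i) and the MLR property, $\Pr(h_1(\tilde x)>t\mid\theta)$ is increasing in $\theta$. Averaging over $\theta$ and using Proposition 3.1(i) again gives the second inequality in

$$
\Pr(h_2>t\mid f(\pi_2))\ \ge\ \Pr(h_1>t\mid f(\pi_2))\ \ge\ \Pr(h_1>t\mid f(\pi_1)).
$$

Since $t$ is arbitrary, $\mathbb E[h_2\mid f(\pi_2)]\ge\mathbb E[h_1\mid f(\pi_1)]$. All three terms are thus LR-increasing, and so are their minimum and maximum. □

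## 4. Adoption Policies with Risk Aversion

We use the utility assumptions of SU's Proposition 7.1, namely that one of the following holds:

- **(A)** $u$ is DARA and $\tau_u(w_0+\underline\theta-c)\ge-\underline\theta$, where $\underline\theta$ is a lower bound for $\Theta$.
- **(B)** $u$ is CARA. No bound on $\Theta$ or on the risk tolerance is required.

In case (A), let $\rho=\rho_u(w_0+\underline\theta-c)$. The bound then gives $1+\rho\theta\ge0$ for all $\theta\ge\underline\theta$. In case (B), let $\rho$ be the constant value of $\rho_u$. In both cases, $0\le\rho_u\le\rho$ at all wealth levels $w_0+\theta$, $\theta\in\Theta$, and above.

We take the losses in (2) to be the weighted regrets

$$
a_j(\theta)=e^{\rho\theta}\big[u(w+\theta)-u(w_j+\theta)\big],
\qquad
r_j(\theta)=e^{\rho\theta}\big[u(w+\theta)-u(w_j)\big].\tag{3}
$$

**Proposition 4.1 (Increasing Regrets).** *Under (A) or (B), every $a_j$ and $r_j$ is increasing.*

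**Proof.** Work on the smallest interval containing $\Theta$. Let $m=u'+\rho u$. Since $m'=(\rho-\rho_u)u'\ge0$ on $[w_j+\theta,\,w+\theta]$,

$$
e^{-\rho\theta}a_j'(\theta)=m(w+\theta)-m(w_j+\theta)\ge0.
$$

Similarly,

$$
e^{-\rho\theta}r_j'(\theta)=m(w+\theta)-\rho u(w_j).\tag{4}
$$

In case (A), monotonicity and concavity give $u(w_j)\le u(w)\le u(w+\theta)-\theta u'(w+\theta)$, so (4) is at least $(1+\rho\theta)u'(w+\theta)\ge0$. In case (B), $m$ is constant, so (4) equals $m(w_j)-\rho u(w_j)=u'(w_j)>0$. □

Part (i) of the next result is SU's main theorem. Part (ii) is its easier counterpart for rejection.

**Proposition 4.2 (Monotone Policies).** *Assume the MLR property and either (A) or (B). Let $\pi_2\succeq_{LR}\pi_1$. With wealth $w$ and $k$ periods to go:*

(i) *If adoption is optimal at $\pi_1$, then it is optimal at $\pi_2$.*

(ii) *If rejection is optimal at $\pi_2$, then it is optimal at $\pi_1$.*

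**Proof.** (i) Define the reweighted prior

$$
\hat\pi(\theta)=\frac{e^{-\rho\theta}\pi(\theta)}{S(\pi)},
\qquad S(\pi)=\mathbb E[e^{-\rho\tilde\theta}\mid\pi].
$$

Here $0<S(\pi)<\infty$, because $e^{-\rho\theta}$ is bounded in case (A) and is an affine function of $u(w+\theta)$ in case (B). The losses (3) are integrable under $\hat\pi$ and its posteriors because the exponential factors cancel.

Fix any plan. Given $\theta$, the distribution of its final wealth does not involve the prior. Hence

$$
\mathbb E\big[u(w+\tilde\theta)-u(\tilde W)\,\big|\,\pi\big]
=S(\pi)\,\mathbb E\big[e^{\rho\tilde\theta}\big(u(w+\tilde\theta)-u(\tilde W)\big)\,\big|\,\hat\pi\big].
$$

The random variable on the right is the plan's loss under (3). Minimizing both sides over plans gives

$$
\mathbb E[u(w+\tilde\theta)\mid\pi]-U_k(w,\pi)=S(\pi)\,V_k(\hat\pi).\tag{5}
$$

Thus adoption is optimal at $\pi$ if and only if $V_k(\hat\pi)\ge0$.

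Multiplying two densities by the same positive function preserves the inequality in Definition 3.1(i), so $\hat\pi_2\succeq_{LR}\hat\pi_1$. If adoption is optimal at $\pi_1$, Propositions 3.2 and 4.1 give $V_k(\hat\pi_2)\ge V_k(\hat\pi_1)\ge0$. Adoption is therefore optimal at $\pi_2$.

(ii) Apply the max form of Proposition 3.2 to the increasing payoffs $u(w_j+\theta)$ and $u(w_j)$. This gives $u(w)\le U_k(w,\pi_1)\le U_k(w,\pi_2)=u(w)$. □

The proof shows somewhat more. In case (A), decreasing risk aversion served only to bound $\rho_u$ by $\rho$, and $a_j$ enters (2) only for $j\ge1$. If $\underline\theta<0$, we may instead take $\rho=-1/\underline\theta$. Proposition 4.2 then holds for every strictly increasing, concave, twice differentiable utility satisfying

$$
\tau_u(z)\ge-\underline\theta\quad\text{for all }z\ge w_1+\underline\theta,
$$

whether or not its risk aversion is monotone.

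## 5. Discounting

SU also consider utility for net present value. Let $0<\delta<1$, fix a horizon $T\ge k$, and put $\delta_j=\delta^{T-j}$. Wealth now evolves by $w_k=w$ and $w_{j-1}=w_j-\delta_jc$. With $j$ periods to go, rejection yields $w_j$ and adoption yields $z_j(\theta)=w_j+\delta_j\theta$.

Let $\theta_0=-c/(1-\delta)$. The number $y=z_j(\theta_0)$ does not depend on $j$, so $z_j(\theta)=y+\delta_j(\theta-\theta_0)$. Put $b=\max\{\underline\theta,\theta_0\}$, allowing $\underline\theta=-\infty$.

**Proposition 5.1 (Monotone Adoption with Discounting).** *Assume the MLR property, let $u$ be DARA, and suppose that*

$$
\tau_u(z_{j-1}(b))\ge-\delta_jb\qquad\text{for }j=1,\dots,k.\tag{6}
$$

*With $k$ periods to go, if adoption is optimal at $\pi_1$ and $\pi_2\succeq_{LR}\pi_1$, then it is optimal at $\pi_2$.*

**Proof.** Let $\rho=\max_{1\le j\le k}\delta_j\rho_u(z_{j-1}(b))$. Then $\rho\ge0$, and (6) gives $1+\rho b\ge0$. Use the weight $q(\theta)=e^{\rho\max\{\theta,b\}}$, whose reciprocal is bounded, and the losses

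$$
a_j=q\,[u(z_k)-u(z_j)],\qquad r_j=q\,[u(z_k)-u(w_j)].
$$

Once these are shown to be increasing, the proof of Proposition 4.2(i) applies with $\hat\pi\propto\pi/q$. They are continuous, so we may treat the two sides of $b$ separately.

Values $\theta<b$ occur only if $b=\theta_0$. There $q$ is constant, so $r_j$ is increasing. Also $z_k\le z_j$ and $\delta_k\ge\delta_j$, so $a_j'=q\,[\delta_ku'(z_k)-\delta_ju'(z_j)]\ge0$.

For $\theta\ge b$, the tangent-line bound used for (4) gives $r_j'\ge q\,\delta_k(1+\rho\theta)u'(z_k)\ge0$. Moreover,

$$
a_j(\theta)=(\theta-\theta_0)\int_{\delta_j}^{\delta_k}e^{\rho\theta}\,u'\big(y+t(\theta-\theta_0)\big)\,dt.
$$

For $t\in[\delta_{i-1},\delta_i]$, the logarithmic derivative of the integrand with respect to $\theta$ is

$$
\rho-t\rho_u\big(y+t(\theta-\theta_0)\big)\ \ge\ \rho-\delta_i\rho_u(z_{i-1}(b))\ \ge\ 0.
$$

Thus $a_j$ is a product of two nonnegative increasing functions. □

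Condition (6) is not identical to the bound printed in SU's Proposition 9.1, which reads $\tau_u(z_{j-1}(\theta_j^*))\ge-\theta_j^*$ with $\theta_j^*=\max\{\delta_j\underline\theta,\theta_0\}$. If $\underline\theta\le\theta_0$, their bound at $j=T$ implies (6). If $\underline\theta\ge0$, (6) is automatic. In the remaining case, their bound discounts $\underline\theta$ twice inside $\tau_u$, whereas (6) discounts it once. This appears to be a misprint: read literally, that bound does not ensure monotonicity.[1] The undiscounted theorem is unaffected.

## 6. Conclusions

Under SU's assumptions, monotonicity of the adoption policy is an instance of monotonicity of a value function. Identity (5) supplies the link, and the utility assumptions serve to make the weighted regrets increasing. The same reduction is available in other finite-horizon stopping problems with a fixed unknown parameter and MLR signals. Apart from integrability, it requires only one positive weight that makes every regret, measured against the stopping action of interest, increasing in the parameter.

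## Endnote

[1] Take $T=3$, $\delta=0.9$, $c=1$, $w_3=10$, and $\Theta=\{-9,-5,10\}$, so that $z_j(\theta)=\delta_j(\theta+10)$. Let $u(z)=z$ for $z\ge0.9$, and extend $u$ to lower wealth by $u'(z)=\exp(M(0.9-z)^2/2)$ with $M>0$. This utility is DARA. The printed bound holds because it evaluates $\tau_u$ only at wealth levels of at least $0.9$, where $\tau_u=\infty$.

Let a binary signal be positive with probability $0.99$ if $\theta=10$ and $0.01$ otherwise, and consider $k=2$. At $\pi_2=(0,0.5,0.5)$, adoption yields $11.25$, while waiting once and adopting only on a positive signal yields more than $12$. At $\pi_1=(0.1,0.45,0.45)$, adoption yields $10.215$ and rejection yields $9$. For large $M$, waiting yields only $8.1$, because later adoption risks wealth $0.81$ and $u(0.81)\to-\infty$ as $M\to\infty$. Adoption is then optimal at $\pi_1$ but not at $\pi_2$, although $\pi_2\succeq_{LR}\pi_1$.
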